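# Multi-Task Feature Learning with a Prescribed Number of Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much is lost when multi-task feature learning may use at most $r$ features. The answer is governed by the number $m$ of examples per task. If $m+2\le r\le d$, where $d$ is the input dimension, the optimal value of the regularized training objective grows by a factor of at most $\frac{r(d-m-1)}{d(r-m-1)}$. This holds for every nonnegative loss and any number of tasks, and the constant is best possible. The bound comes from a random projection of the convex solution which changes no training prediction. For the square loss and fixed $r\ge m+2$, we prove that it is NP-hard to improve on the dimension-free factor $r/(r-m-1)$. With fewer features the worst case depends on the number $T$ of tasks. For fixed $m$ and unrestricted $d$, it is asymptotic to $\frac{m+1}{2}\ln T$ when $r=m+1$ and is of order $T$ when $r=m$.

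## 1 Introduction

A common way to learn many tasks from a few examples each is to let them share a small set of features. In some methods the number of features is chosen in advance, and the optimization problem is nonconvex [1]. Argyriou, Evgeniou and Pontil [2, 3] obtained a convex problem by leaving this number free and controlling it through a regularizer. Nevertheless, one often needs to prescribe it, for example to store the model, to interpret it, or to optimize over a factorization of fixed size [11].

In this paper, we ask what it costs to impose a budget of $r$ features on the method of [2]. General results on semidefinite programs show that about $\sqrt{2mT}$ features cost nothing, where $T$ is the number of tasks and $m$ the number of examples per task [15]. This bound grows with $T$, and the method is meant for large $T$ and small $m$. We show that, once a small relative error in the objective is allowed, the number of tasks plays no role. For a factor $1+\varepsilon$, a budget $r\ge(m+1)(1+1/\varepsilon)$ is sufficient on all data, and it is necessary in the worst case. No relatedness of the tasks is assumed. In particular, a nearly optimal fit with a few times $m$ features is not in itself evidence that the tasks are related.

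In Section 2 we define the price of a budget and state the main theorem. It gives the exact worst-case price for $r\ge m+2$ and its growth with $T$ at the two critical budgets $r=m+1$ and $r=m$. In Section 3 we prove the upper bounds by rounding the convex solution, and in Section 4 we prove the lower bounds. In Section 5 we show that, for the square loss, beating the dimension-free factor is NP-hard. Thus the convex problem of [2], followed by rounding, has the optimal approximation ratio for the nonconvex problem with $r\ge m+2$ features. Finally, in Section 6 we compare these results with earlier work and list some open questions.

## 2 Learning on a budget of features

We first fix notation. We let $\mathbb N_T=\{1,\dots,T\}$. Task $t\in\mathbb N_T$ has examples $(x_{ti},y_{ti})\in\mathbb R^d\times\mathbb R$, $i\in\mathbb N_m$. We collect its inputs as the rows of an $m\times d$ matrix $X_t$ and its outputs in a vector $y_t$. The columns of a matrix $W$ are written $w_t$, and $e_1,e_2,\dots$ are the coordinate vectors.

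We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the trace norm. The sum of the Euclidean norms of the rows of $A$ is $\|A\|_{2,1}$. A *Gaussian matrix* has independent standard normal entries.

We often use the inequality $\|BC\|_*\le\|B\|_F\|C\|_F$. Conversely, by the singular value decomposition, a matrix $W$ of rank $k\ge1$ can be written as

$$W=BC,\qquad B\in\mathbb R^{d\times k},\qquad \|B\|_F=1,\qquad \|C\|_F=\|W\|_*. \tag{2.1}$$

### 2.1 Problem formulation

Let $L\ge0$ be a loss function, convex in its second argument, and let $\gamma>0$. The method of [2] minimizes

$$\mathcal E(A,U)=\sum_{t=1}^T\sum_{i=1}^m L(y_{ti},\langle a_t,U^\top x_{ti}\rangle)+\gamma\|A\|_{2,1}^2$$

over $A\in\mathbb R^{d\times T}$ and orthogonal $d\times d$ matrices $U$. The features in use are the columns of $U$ which correspond to nonzero rows of $A$.

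We allow at most $r$ such rows. The matrix $W=UA$ then has rank at most $r$, and $\|W\|_*\le\|A\|_{2,1}$ with equality when $U$ consists of left singular vectors of $W$. Hence the optimal value is

$$\mathrm{OPT}_r=\min_{\operatorname{rank}(W)\le r}\mathcal F(W),\qquad \mathcal F(W)=\sum_{t=1}^T\sum_{i=1}^m L(y_{ti},\langle w_t,x_{ti}\rangle)+\gamma\|W\|_*^2. \tag{2.2}$$

In particular, $\mathrm{OPT}_d$ is the value of the convex problem in [2]. We define the *price* of $r$ features as

$$\rho_r(m,d,T)=\sup\frac{\mathrm{OPT}_r}{\mathrm{OPT}_d},$$

where the supremum is over all data of the given size, all $\gamma$ and all $L$ for which $\mathrm{OPT}_d>0$.

**Theorem 2.1.** *The price satisfies the following statements, in which all lower bounds hold already for the square loss.*

*(i) If $m+2\le r\le d$, then*
$$\sup_T\rho_r(m,d,T)=\frac{r\,(d-m-1)}{d\,(r-m-1)}.$$

*(ii) If $r=m+1$ is fixed and $T\to\infty$, then*
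$$\sup_d\rho_r(m,d,T)=\frac{m+1}{2}\ln T+O_m(\ln\ln T).$$

*(iii) If $r=m$ and $T,d>m$, then*
$$\frac{T-m+1}{2}\le\rho_r(m,d,T)\le16\,(2+\ln 4m)^2\,T.$$

*(iv) If $r<m$ and $T,d>r$, then $\rho_r(m,d,T)=\infty$.*

The proof is completed in Section 4. We denote the dimension-free price by

$$\rho^*=\frac{r}{r-m-1}\ \text{ if } r\ge m+2,\qquad \rho^*=\infty\ \text{ if } r\in\{m,m+1\}.$$

We note that the theorem depends on the features being learned. It fails for the variable selection method of [2], in which $U=I$. For example, let $m=1$, $d=T$, $x_{t1}=e_t$ and $y_{t1}=1$. An exact fit needs all $T$ variables, but it needs only one learned feature.

For the square loss we can eliminate the coefficients. By (2.1), $\mathrm{OPT}_r$ is the minimum of $\sum_t\|y_t-X_tBc_t\|^2+\gamma\|C\|_F^2$ over $C\in\mathbb R^{r\times T}$ and $B\in\mathbb R^{d\times r}$ with $\|B\|_F\le1$. For fixed $B$ this is a ridge regression in each task. If $y_t=e_1$ for all $t$, we obtain

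$$\mathrm{OPT}_r=\gamma\min_{B\in\mathbb R^{d\times r},\ \|B\|_F\le1}\ \sum_{t=1}^T\phi_\gamma(X_tB),\qquad \phi_\gamma(N):=e_1^\top(\gamma I+NN^\top)^{-1}e_1. \tag{2.3}$$

Here $BB^\top$ plays the role of the matrix $D$ in [2].

## 3 Rounding algorithm

We replace the learned features by $r$ random combinations of them and then refit each task to its old predictions.

---

**Algorithm 1** (*Feature Rounding*)

**Input:** matrices $X_t$, $t\in\mathbb N_T$; a matrix $W$ of rank $k$; a budget $r$ with $m\le r<k$

**Output:** a matrix $\tilde W$ of rank at most $r$

1. Factor $W=BC$ as in (2.1).
2. Draw $Z\in\mathbb R^{k\times r}$. If $r\ge m+2$, take $Z$ uniform among the matrices with orthonormal columns. Otherwise take $Z$ Gaussian.
3. For each $t$, choose, independently of $Z$, an $m\times k$ matrix $R_t$ with orthonormal rows whose span contains the rows of $X_tB$. Set
$$\tilde c_t=Z^\top R_t^\top(R_tZZ^\top R_t^\top)^{-1}R_tc_t.$$
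4. Return $\tilde W=BZ\tilde C$.

---

The next theorem makes no reference to the loss or to the outputs.

**Theorem 3.1.** *For all $X_1,\dots,X_T$ and $W$, there is a matrix $\tilde W$ of rank at most $r$ such that $X_t\tilde w_t=X_tw_t$ for every $t$ and $\|\tilde W\|_*^2\le\kappa\|W\|_*^2$, where*

$$\kappa=\begin{cases}\dfrac{r(d-m-1)}{d(r-m-1)}&\text{if } m+2\le r\le d,\\[3mm] \dfrac r2\cdot\dfrac{\ln T+\ln\ln T+2}{(1-1/(2\ln T))^{2}}&\text{if } r=m+1,\ T\ge3,\\[3mm] 16(2+\ln4m)^2\,T&\text{if } r=m.\end{cases}$$

*In the first case, if $\operatorname{rank}(W)>r$, the output of Algorithm 1 satisfies $\mathbb E\|\tilde W\|_*\le\sqrt\kappa\,\|W\|_*$.*

We first recall two classical facts, see e.g. [14].

**Lemma 3.2.** *(a) If $G$ is an $m\times r$ Gaussian matrix, $r\ge m$, and $e$ is a unit vector, then $1/(e^\top(GG^\top)^{-1}e)$ has the $\chi^2_{r-m+1}$ distribution. Hence $\mathbb E(GG^\top)^{-1}=I/(r-m-1)$ if $r\ge m+2$.*

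*(b) Let $k\ge r\ge m+2$, let $R\in\mathbb R^{m\times k}$ have orthonormal rows, and let $Z$ be uniform among the $k\times r$ matrices with orthonormal columns. Then $\mathbb E(RZZ^\top R^\top)^{-1}=\frac{k-m-1}{r-m-1}I$.*

**Proof.** (a) By rotation invariance take $e=e_1$. The stated quantity is then the squared distance of the first row of $G$ from the span of the others.

(b) We may equally well fix $Z$ and let $R$ be uniform. Write an $m\times k$ Gaussian matrix as $H=SR$, where $S=(HH^\top)^{1/2}$ is independent of the uniform matrix $R$. Put $M=(RZZ^\top R^\top)^{-1}$. Then $HZ$ is Gaussian and $(HZZ^\top H^\top)^{-1}=S^{-1}MS^{-1}$. Taking traces and applying (a) twice gives
$$\frac m{r-m-1}=\frac{\operatorname{trace}(\mathbb EM)}{k-m-1}.$$
By rotation invariance, $\mathbb EM$ is a multiple of $I$. $\square$

**Proof of Theorem 3.1.** Since $\kappa\ge1$, we may assume that $k=\operatorname{rank}(W)>r$. We normalize so that $\|W\|_*=\|C\|_F=1$ and run Algorithm 1. Almost surely $R_tZ$ has rank $m$, and $R_tZ\tilde c_t=R_tc_t$. Since $X_tB=X_tBR_t^\top R_t$, it follows that $X_t\tilde w_t=X_tw_t$. Moreover,

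$$\|\tilde W\|_*\le\|BZ\|_F\|\tilde C\|_F,\qquad \|\tilde c_t\|^2=(R_tc_t)^\top(R_tZZ^\top R_t^\top)^{-1}R_tc_t. \tag{3.1}$$

*The case $r\ge m+2$.* We have $\mathbb E\|BZ\|_F^2=r/k$, and Lemma 3.2(b) gives $\mathbb E\|\tilde C\|_F^2\le\frac{k-m-1}{r-m-1}$. By the Cauchy–Schwarz inequality,
$$(\mathbb E\|\tilde W\|_*)^2\le\frac{r(k-m-1)}{k(r-m-1)}.$$
The right side increases with $k$, and $k\le d$.

*The case $r=m+1$.* Now $\mathbb E\|BZ\|_F^2=r$. By Lemma 3.2(a), $\|\tilde c_t\|^2=\|R_tc_t\|^2/\xi_t$, where $\xi_t$ has density $\frac12e^{-x/2}$. (Tasks with $R_tc_t=0$ have $\tilde c_t=0$ and can be ignored.)

Let $\varepsilon=1/\ln T$, and let $\mathcal A$ be the event that $\xi_t\ge\varepsilon/T$ for all $t$. The union bound gives $\mathbb P(\mathcal A)\ge1-\varepsilon/2$. Also,
$$\mathbb E\big[\|\tilde C\|_F^2\,1_{\mathcal A}\big]\le\int_{\varepsilon/T}^\infty\frac{e^{-x/2}}{2x}\,dx\le\frac12\ln\frac T\varepsilon+1.$$
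By (3.1) and the Cauchy–Schwarz inequality, $\mathbb E[\|\tilde W\|_*\mid\mathcal A]\le\sqrt\kappa$.

*The case $r=m$.* Let $P_t=R_t^\top R_t$. Then
$$\tilde w_t=BP_tc_t+v_t,\qquad v_t=B(I-P_t)Z\tilde c_t.$$
The vector $\tilde c_t$ is a function of $R_tZ$, which is independent of $(I-P_t)Z$. By Lemma 3.2(a), $v_t$ is therefore distributed as $\|R_tc_t\|\,|g_0|^{-1}B(I-P_t)g$, where $g_0\in\mathbb R$ and $g\in\mathbb R^k$ are independent and standard normal.

Since $\mathbb P(|g_0|<x)\le x$ and $\mathbb E\|B(I-P_t)g\|\le1$, we get $\mathbb P(\|v_t\|>\lambda)\le\|c_t\|/\lambda$. As $\|BP_tc_t\|\le\|c_t\|$, this implies $\mathbb P(\|\tilde w_t\|>\lambda)\le2\|c_t\|/\lambda$, the bound being trivial for $\lambda\le2\|c_t\|$. Thus

$$\sum_{t=1}^T\mathbb P(\|\tilde w_t\|>\lambda)\le\frac{2s}\lambda,\qquad s:=\sum_{t=1}^T\|c_t\|\le\sqrt T. \tag{3.2}$$

The event $\mathcal A$ that all columns have norm at most $4s$ has probability at least $1/2$. We split the columns at the norm $s/m$.

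The short columns form a matrix of rank at most $m$. By (3.2), its expected squared Frobenius norm is at most $\int_0^{s/m}4s\,d\lambda=4s^2/m$, so its expected trace norm is at most $2s$. The columns with norm in $(s/m,4s]$ have expected total norm at most
$$2s+\int_{s/m}^{4s}\frac{2s}\lambda\,d\lambda=2s(1+\ln4m).$$
Hence $\mathbb E[\|\tilde W\|_*\mid\mathcal A]\le4s(2+\ln4m)\le\sqrt\kappa$. $\square$

The rounding leaves the empirical error unchanged, so $\mathcal F(\tilde W)\le\kappa\mathcal F(W)$. Taking $W$ optimal for the convex problem proves all the upper bounds in Theorem 2.1.

For $r\ge m+2$, Markov's inequality shows that the best of $O(1/\varepsilon)$ runs satisfies $\mathcal F(\tilde W)\le(1+\varepsilon)\rho^*\mathcal F(W)$ with probability at least $0.99$. Each run takes polynomial time, assuming as usual exact sampling and linear algebra.

We conclude this section by noting that Theorem 3.1 also applies to matrix completion. Suppose that at most $m$ entries of each column are observed and that $r\ge m+2$. Then some exact completion has rank at most $r$ and trace norm within a factor $\sqrt{r/(r-m-1)}$ of the minimum, whatever the size of the matrix.

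## 4 Matching lower bounds

Algorithm 1 chooses its combinations without looking at the data, so one might hope to do much better by optimizing them. We now show that, for $r>m$ and in the worst case, there is asymptotically nothing to gain.

Throughout this section $L$ is the square loss. For $r\ge m$, an $m\times r$ Gaussian matrix $G$ and $s\ge0$, we define

$$\psi_\gamma(s)=\mathbb E\,\phi_\gamma\big(\sqrt{s/r}\,G\big).$$

**Theorem 4.1.** *There is an absolute constant $K$ with the following property. Let $r\ge m$, $d\ge\max(r,m+2)$, $0<\gamma\le1$ and $0<\varepsilon<1/3$. If*
$$T\ge K\frac{dr}{\varepsilon^2\gamma}\ln\frac d{\varepsilon\gamma},$$
*then there are data for which*
$$\frac{\mathrm{OPT}_r}{\mathrm{OPT}_d}\ge(1-3\varepsilon)\,\frac{d-m-1}d\,\psi_\gamma(1).$$

We first collect the properties of $\psi_\gamma$, which we also need in Section 5.

**Lemma 4.2.** *The function $\psi_\gamma$ is continuous, convex and nonincreasing, with values in $(0,1/\gamma]$. Moreover:*

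*(a) $\mathbb E\,\phi_\gamma(G\Gamma^{1/2})\ge\psi_\gamma(\operatorname{trace}\Gamma)$ for every positive semidefinite $r\times r$ matrix $\Gamma$;*

*(b) $\psi_\gamma(1)\ge1/(1+\gamma)$, and $\psi_\gamma(1)\to\rho^*$ as $\gamma\to0$;*

*(c) if $r=m+1$, then $\psi_\gamma(1)\ge\frac r2\ln(1/\gamma)-O_m(1)$ as $\gamma\to0$.*

**Proof.** The map $M\mapsto e_1^\top(\gamma I+M)^{-1}e_1$ is continuous, convex and nonincreasing on positive semidefinite matrices, with values in $(0,1/\gamma]$. This gives the first assertion.

It also shows that $\mathbb E\,\phi_\gamma(G\Gamma^{1/2})$ is convex in $\Gamma$. This function is invariant under orthogonal conjugation, and averaging over the orthogonal group proves (a).

Part (b) follows from Jensen's inequality, and from monotone convergence together with Lemma 3.2(a).

For (c), let $\lambda$ be the smallest eigenvalue of $GG^\top$. By symmetry among the rows of $G$,
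$$\psi_\gamma(1)=\frac1m\,\mathbb E\operatorname{trace}(\gamma I+GG^\top/r)^{-1}\ge\frac1m\,\mathbb E\frac r{r\gamma+\lambda}.$$
When $r=m+1$, the joint density of the eigenvalues on $\mathbb R_+^m$ is proportional to $e^{-\sum_i\lambda_i/2}\prod_{i<j}|\lambda_i-\lambda_j|$, see [14]. Shifting all of them by $x$ shows that $\mathbb P(\lambda>x)=e^{-mx/2}$. Therefore
$$\psi_\gamma(1)\ge\frac r2\int_0^\infty\frac{e^{-mx/2}}{r\gamma+x}\,dx=\frac r2\ln\frac1\gamma-O_m(1).\qquad\square$$

**Proof of Theorem 4.1.** Let the $X_t$ be independent Gaussian matrices, let $y_t=e_1$, and abbreviate $\psi=\psi_\gamma(1)\ge1/2$. If $B\in\mathbb R^{d\times r}$ and $\|B\|_F\le1$, then $X_tB$ is distributed as $G(B^\top B)^{1/2}$. Lemma 4.2(a) thus gives $\mathbb E\,\phi_\gamma(X_tB)\ge\psi$. On the other hand, Lemma 3.2(a) gives
$$\mathbb E\,\phi_\gamma(X_t/\sqrt d)\le\mu:=\frac d{d-m-1}.$$

To make the first bound uniform in $B$, note that the gradient of $\phi_\gamma$ at $N$ is $-2uu^\top N$, where $u=(\gamma I+NN^\top)^{-1}e_1$. Since $\|u\|\le1/\gamma$ and $\|N^\top u\|\le1/(2\sqrt\gamma)$, the function $\phi_\gamma$ is $\gamma^{-3/2}$-Lipschitz in the Frobenius norm.

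Let $\eta=\varepsilon\gamma^{3/2}/(4d)$, and choose an $\eta$-net of the unit ball of $\mathbb R^{d\times r}$ with at most $(3/\eta)^{dr}$ points. Consider the inequalities

$$\frac1T\sum_t\phi_\gamma(X_t/\sqrt d)\le(1+\varepsilon)\mu,\qquad \frac1T\sum_t\phi_\gamma(X_tB)\ge(1-\varepsilon)\psi\quad(B\text{ in the net}).$$

The summands lie in $[0,1/\gamma]$. By the multiplicative Chernoff bounds, each inequality fails with probability at most $e^{-\varepsilon^2\gamma T/4}$. If $K$ is large enough, they all hold with probability greater than $1/2$. By Markov's inequality, we also have $\frac1T\sum_t\|X_t\|_F\le2d$ with probability at least $1/2$.

Fix data satisfying all these inequalities. Moving $B$ to the nearest point of the net changes $\frac1T\sum_t\phi_\gamma(X_tB)$ by at most $2d\eta\gamma^{-3/2}=\varepsilon/2\le\varepsilon\psi$. By (2.3),
$$\mathrm{OPT}_r\ge(1-2\varepsilon)\gamma T\psi,\qquad \mathrm{OPT}_d\le(1+\varepsilon)\gamma T\mu,$$
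and the result follows. $\square$

**Proof of Theorem 2.1.** Only the lower bounds remain. For (i), let $\varepsilon$ and $\gamma$ tend to zero in Theorem 4.1 and use Lemma 4.2(b).

For (ii), take $\varepsilon=1/\ln T$, $d=\lceil\ln T\rceil$ and $\gamma=(\ln T)^5/T$. The hypotheses of Theorem 4.1 hold for large $T$. By Lemma 4.2(c), the ratio is at least
$$\Big(1-O_m\Big(\frac1{\ln T}\Big)\Big)\Big(\frac r2\ln T-O_m(\ln\ln T)\Big).$$

For (iii) and (iv) we pass to interpolation. Let $\Omega_r$ be the minimum of $\|W\|_*^2$ subject to $\operatorname{rank}(W)\le r$ and $X_tw_t=y_t$ for all $t$, with $\Omega_r=\infty$ if there is no such $W$. Then $\mathrm{OPT}_r/\gamma\to\Omega_r$ as $\gamma\to0$. Indeed, $\mathrm{OPT}_r\le\gamma\Omega_r$. Conversely, if $\mathrm{OPT}_r/\gamma$ stays bounded along a sequence, then the minimizers are bounded and their limit points are interpolants of rank at most $r$. So it suffices to bound $\Omega_r/\Omega_d$ from below. We fill any unused examples, tasks and coordinates with zeros.

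For (iv), give each task $t\le r+1$ the inputs $e_1,\dots,e_{r+1}$, with output $1$ at $e_t$ and $0$ at the others. Then $\Omega_r=\infty$ and $\Omega_d<\infty$.

For (iii), let $n=T-m+1\ge2$ and work in $\mathbb R^2\times\mathbb R^{m-1}$. Every task has the $m-1$ inputs $(0,e_i)$. Their outputs are zero, except that task $n+i$ has output $\eta>0$ at $(0,e_i)$. Each task $t\le n$ also has the input $(z_t,0)$ with output $1$, where $z_t=(\cos\frac{\pi t}n,\sin\frac{\pi t}n)$. Every interpolant has the form
$$W=\begin{pmatrix}W_1&*\\0&\eta I_{m-1}\end{pmatrix},\qquad W_1\in\mathbb R^{2\times n}.$$
If $\operatorname{rank}(W)\le m$, then all columns of $W_1$ are multiples of one unit vector $u$. For some angle $\theta$ we then have
$$\|W\|_*^2\ge\|W_1\|_F^2=\sum_{t=1}^n\frac1{\langle u,z_t\rangle^2}=\sum_{t=1}^n\frac1{\sin^2(\theta+\pi t/n)}=\frac{n^2}{\sin^2n\theta}\ge n^2.$$
Without the rank constraint we may take $W_1=[z_1,\dots,z_n]$ and $*=0$. Since $W_1W_1^\top=\frac n2I$, this gives $\Omega_d\le(\sqrt{2n}+(m-1)\eta)^2$. Letting $\eta\to0$ yields the ratio $n/2$. $\square$

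## 5 Computational hardness

Theorem 2.1 compares $\mathrm{OPT}_r$ with the convex optimum. It leaves open whether another efficient method could come closer to $\mathrm{OPT}_r$ itself. The following theorem rules this out.

**Theorem 5.1.** *Fix integers $r\ge m\ge1$ and a number $\rho$ with $1\le\rho<\rho^*$. Given rational data with $m$ examples per task and rational $\gamma,\tau>0$, it is NP-hard, for the square loss, to distinguish the case $\mathrm{OPT}_m\le\tau$ from the case $\mathrm{OPT}_r>\rho\tau$.*

Since $\mathrm{OPT}_r\le\mathrm{OPT}_m$, it is NP-hard to approximate $\mathrm{OPT}_r$ within any factor below $r/(r-m-1)$ when $r\ge m+2$. When $r\in\{m,m+1\}$, the same is true of every constant factor.

We reduce from Smooth Label Cover. An instance is a regular graph $(V,E)$ together with maps $\pi_{ev},\pi_{ew}:\mathbb N_n\to\mathbb N_{n'}$ for every edge $e=(v,w)$. A labeling $\sigma:V\to\mathbb N_n$ *satisfies* $e$ if $\pi_{ev}(\sigma(v))=\pi_{ew}(\sigma(w))$. We use the following result of [9], in the form given in [6, Theorem 2.1].

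**Theorem 5.2.** *For all $\zeta,\theta>0$ there are integers $n,n'$, and an integer $p$ depending only on $\zeta$, for which it is NP-hard to distinguish between*

- *YES instances, where some labeling satisfies every edge, and*
- *NO instances, where every labeling satisfies less than a fraction $\zeta$ of the edges.*

*This holds for instances with the following three properties.*

1. *For every vertex $v$ and labels $\ell\ne\ell'$, at most a fraction $\theta$ of the edges $e$ at $v$ have $\pi_{ev}(\ell)=\pi_{ev}(\ell')$.*
2. *Every fiber of every $\pi_{ev}$ has at most $p$ elements.*
3. *Every set of $\alpha|V|$ vertices spans at least $\alpha^2|E|/2$ edges.*

As in [6, 9], let $\mathcal H$ be the subspace of vectors $b=(b_{v\ell})\in\mathbb R^{V\times\mathbb N_n}$ such that

$$\sum_{\ell\in\pi_{ev}^{-1}(j)}b_{v\ell}=\sum_{\ell\in\pi_{ew}^{-1}(j)}b_{w\ell}\qquad\text{for all } e=(v,w)\in E,\ j\in\mathbb N_{n'}. \tag{5.1}$$

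It contains the indicator vector of any labeling which satisfies all edges. We need two lemmas. The first is the decoding argument of [6, Section 3.3], which we include for completeness.

**Lemma 5.3.** *For all $\alpha,\beta,M>0$, the parameters $\zeta,\theta$ can be chosen so that the following holds in every NO instance. For each $b\in\mathcal H$, fewer than $\alpha|V|$ vertices $v$ satisfy both $\sum_\ell b_{v\ell}^2\le M$ and $\max_\ell|b_{v\ell}|\ge\beta$.*

**Proof.** Let $h=16M/\beta^2$ and $\zeta=\alpha^2/(4h^2)$. This determines $p$, and we then set $\theta=\alpha^2/(4h^2p^4)$. Suppose that the set $V_0$ of such vertices has size at least $\alpha|V|$. For $v\in V_0$ let
$$\Lambda_v=\{\ell:|b_{v\ell}|\ge\beta/4\},\qquad\Lambda'_v=\{\ell:|b_{v\ell}|\ge\beta/(4p)\}.$$
These sets have at most $h$ and $hp^2$ elements, respectively.

Call an edge $e=(v,w)$ inside $V_0$ *good* if $\pi_{ev}$ is injective on $\Lambda_v'$ and $\pi_{ew}$ is injective on $\Lambda_w'$. By properties 1 and 3, there are at least $(\alpha^2/2-\theta h^2p^4)|E|=\alpha^2|E|/4$ good edges.

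On a good edge, choose $\ell$ with $|b_{v\ell}|\ge\beta$ and put $j=\pi_{ev}(\ell)$. On each side of (5.1), at most one term has its label in the corresponding set $\Lambda'$. By property 2, the other terms contribute at most $\beta/4$ in absolute value. So the left side has absolute value at least $3\beta/4$, and some $\ell'\in\pi_{ew}^{-1}(j)$ has $|b_{w\ell'}|\ge\beta/2$.

Hence independent uniform labels from the sets $\Lambda_v$ satisfy each good edge with probability at least $h^{-2}$. Some labeling then satisfies a fraction $\zeta$ of all edges, a contradiction. $\square$

The second lemma says that features which are spread over many labels do no better than random ones. Let $\mathcal S$ be the set of $m\times m$ signed permutation matrices, and let $O_1,O_2,\dots$ be independent and uniform in $\mathcal S$.

**Lemma 5.4.** *For all $\delta,\eta,M>0$ there is $\beta>0$ with the following property, for every $n$. If $B_1,\dots,B_n\in\mathbb R^{m\times r}$ have all entries less than $\beta$ in absolute value and $s:=\frac1m\sum_\ell\|B_\ell\|_F^2\le M$, then*
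$$\mathbb E\,\phi_\delta\Big(\sum_{\ell=1}^nO_\ell B_\ell\Big)\ge\psi_\delta(s)-\eta.$$

**Proof.** Otherwise there is a sequence of counterexamples with $\beta\to0$. The matrices $\Gamma=\frac1m\sum_\ell B_\ell^\top B_\ell$ have trace $s\le M$, so we may assume that they converge to some $\Gamma_\infty$.

The summands $O_\ell B_\ell$ are independent and centered, and their Frobenius norms are at most $\beta\sqrt{mr}$. The entries of $O_\ell$ are uncorrelated and have variance $1/m$. Thus the rows of $\sum_\ell O_\ell B_\ell$ are uncorrelated, and each has covariance $\Gamma$.

By the Lindeberg–Feller theorem, the sum converges in distribution to $G\Gamma_\infty^{1/2}$. As $\phi_\delta$ is bounded and continuous, the expectations converge to
$$\mathbb E\,\phi_\delta(G\Gamma_\infty^{1/2})\ge\psi_\delta(\operatorname{trace}\Gamma_\infty)=\lim\psi_\delta(s),$$
by Lemma 4.2. This is a contradiction. $\square$

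**Proof of Theorem 5.1.** By Lemma 4.2(b), we can fix a rational $\delta>0$ and an $\eta>0$ such that $\psi_\delta(1)>\rho+3\eta$. Set $M=1/(\delta\eta)$ and $\alpha=\delta\eta/(mr)$. Take $\beta$ from Lemma 5.4. Take $\zeta,\theta$ from Lemma 5.3, applied with $\alpha$, $\beta$ and $mM$. All these constants, and hence $n$, depend only on $m,r,\rho$.

*The data.* Let $d=|V|nm$, and write $w\in\mathbb R^d$ in blocks $w_{v\ell}\in\mathbb R^m$. Let $\Pi$ be the orthogonal projection onto $\mathcal H\otimes\mathbb R^m$. It is rational and computable in polynomial time. There is one task for each $v\in V$ and each $O=(O_1,\dots,O_n)\in\mathcal S^n$. Its output vector is $e_1$, and its input matrix is defined by
$$X_{v,O}\,w=\sum_{\ell=1}^nO_\ell(\Pi w)_{v\ell}.$$
Thus $T=|V||\mathcal S|^n$ is linear in $|V|$. We set $\gamma=\delta/(m|V|)$ and $\tau=\delta T$.

In (2.3), replacing $B$ by $\Pi B$ changes no $X_{v,O}B$ and does not increase $\|B\|_F$. We also have $\gamma\phi_\gamma(N)=\delta\phi_\delta(\sqrt{m|V|}\,N)$. After rescaling $B$, we obtain

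$$\frac{\mathrm{OPT}_r}\tau=\min_B\ \mathbb E_v\,\mathbb E_O\,\phi_\delta\Big(\sum_{\ell=1}^nO_\ell B_{v\ell}\Big). \tag{5.2}$$

Here $v$ and $O$ are uniform, and the $B_{v\ell}$ are the $m\times r$ blocks of $B$. The minimum is over $B$ with columns in $\mathcal H\otimes\mathbb R^m$ and $\|B\|_F^2\le m|V|$. The same formula holds with $m$ in place of $r$.

*YES instances.* Let $\sigma$ satisfy all edges. Take $B_{v\ell}=I_m$ if $\ell=\sigma(v)$, and $B_{v\ell}=0$ otherwise. This matrix is feasible and has $m$ columns. Every sum in (5.2) is an orthogonal matrix, so $\mathrm{OPT}_m\le\tau/(1+\delta)\le\tau$.

*NO instances.* Let $B$ be feasible in (5.2), and put $s_v=\frac1m\sum_\ell\|B_{v\ell}\|_F^2$, so that $\mathbb E_vs_v\le1$. At most a fraction $1/M$ of the vertices have $s_v>M$.

For each of the $mr$ positions in a block, the entries of the $B_{v\ell}$ at that position form a vector in $\mathcal H$. By Lemma 5.3, at most a fraction $mr\alpha$ of the vertices have $s_v\le M$ and some entry of absolute value at least $\beta$.

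Lemma 5.4 applies to all remaining vertices. Since $\phi_\delta\ge0$ and $\psi_\delta\le1/\delta$, the expectation in (5.2) is at least
$$\mathbb E_v\psi_\delta(s_v)-\eta-\frac{1/M+mr\alpha}\delta\ \ge\ \psi_\delta(1)-3\eta\ >\ \rho,$$
where we used that $\psi_\delta$ is convex and nonincreasing. Hence $\mathrm{OPT}_r>\rho\tau$. $\square$

## 6 Conclusion

We have shown that the worst-case cost of prescribing the number of features in multi-task feature learning is decided by the number of examples per task. For $r\ge m+2$, one constant, $r/(r-m-1)$, is the worst-case gap of the convex problem, the guarantee of a simple rounding, and, for the square loss, the threshold of NP-hardness. Low-rank fitting with missing data was known to be NP-hard [8], but to our knowledge no tight approximation threshold was known for rank-constrained multi-task regression.

Our upper bounds belong to a line of work on rank reduction. Exact reduction needs a rank which grows with the number of constraints [15]. Gaussian reduction of general semidefinite programs satisfies the constraints only approximately, and its distortion depends on their number [17]. Greedy methods give additive errors which depend on the smoothness of the loss and on the norm of the solution [16]. Theorem 3.1 keeps all $mT$ constraints exactly and, for $r\ge m+2$, depends on none of these quantities. The reason is that each task can be refitted separately. The inverse Wishart moment behind it is classical, and has been used in randomized linear algebra [10] and to explain double descent with random features [4]. Our lower bounds show that, in the worst case over many tasks, learning the features does not remove this divergence of the norm near $r=m$.

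The closest analogue of our pair of tight bounds is the result of [5] on the rank-constrained positive semidefinite Grothendieck problem, where hardness assumes the Unique Games Conjecture. Our reduction follows the framework of [6, 9]. The idea of attaching random unitary matrices to labels is discussed in [6], where it is too weak for the problem at hand. For the objective (2.3), the analogous test of Lemma 5.4 is exactly tight.

The case $m=r=1$ has a history in geometry. With a maximum over tasks in place of the sum, it was analyzed by Gaussian rounding in [12]. With the sum, it is related to the strong polarization conjecture of Ball and Frenkel, recently proved in [13]. The equally spaced directions in Section 4 are their extremal configuration. The weighted inequality of [7] states that, for unit vectors $z_t$ and weights $q_t>0$, some unit vector $u$ satisfies $\sum_tq_t^2/\langle u,z_t\rangle^2\le(\sum_tq_t)^2$. Take $z_t=x_{t1}/\|x_{t1}\|$ and $q_t=|\langle w_t,z_t\rangle|\le\|w_t\|$, omitting tasks with zero prediction. This improves the upper bound in Theorem 2.1(iii) to $T$ when $m=1$.

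Several questions remain. At $r=m$ we have not determined the leading constant, nor whether the factor $(2+\ln4m)^2$ is needed. Our hard instances use general inputs, and matrix completion may admit a better ratio. Finally, all our results concern the regularized training objective, and it would be interesting to know how rounding affects the test error.
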